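# Monotonic Classifiers Versus Monotonic Functions: The Complexity of Learning Pairwise Models

Claude

*Autonomous unpublished manuscript*

**Abstract** A binary classifier can be monotonic even though the function thresholded to produce it is not. Kraft and Gupta hypothesized that training a flexible monotonic function is generally easier than, and preferable to, optimizing over all monotonic classifiers. We study this hypothesis for quadratic models, including sums of two-input single-cell lattices, with noise-free labels and an arbitrary input distribution. If the target classifier is monotonic on the solid cube $[0,1]^D$, we show that a polynomial-size linear program learns it. The output is a quadratic with $2D$ linear guards and is always monotonic. If the target is only known to be monotonic on binary inputs, we show that unless NP = RP, no polynomial-time learner can find a monotonic classifier of any form with accuracy $1/2+\epsilon$, for any fixed $\epsilon>0$. Monotonic quadratic functions are easy to learn, so this hardness is due to the difference between classifiers and functions. Greater flexibility does not remove the obstacle. Unless coNP ⊆ NP/poly, every efficiently evaluable model class with efficiently checkable monotonicity constraints needs superpolynomially many bits to reach that accuracy on some of these targets and distributions.

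**Keywords** shape constraints · classification · linear programming · computational complexity

## 1 Introduction

Many decision rules must respect an order on their inputs. For example, a triage rule that admits a patient should also admit a patient who has the same symptoms and one more. The usual way to guarantee this is to train a monotonic real-valued function and threshold it. That function may be a lattice model [7], [11], [21], a network with non-negative weights [17], a Lipschitz network plus a linear term [13], or a polynomial with a sum-of-squares certificate [9].

This imposes more than is needed, because only the sign of the function has to be monotonic. Kraft and Gupta [14] studied the difference for a single lattice. They gave non-convex constraints that suffice for a monotonic classifier and are also necessary for two inputs. For two inputs, they also showed that a monotonic function with one more layer recovers the missing classifiers. They asked whether optimizing over all monotonic classifiers can do better, and whether necessary conditions can be stated for nonlinear function classes.

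Their concluding hypothesis has two parts: monotonic functions are easier to train than monotonic classifiers, and little is lost if the functions are flexible enough. We examine both parts, in the worst case, for models with pairwise interactions among many inputs. The answer turns out to depend on where monotonicity is required to hold.

### 1.1 Background on Pairwise Models

A pairwise model is a sum of functions of two inputs each. Examples include ensembles of two-input lattices [7], additive models with pairwise interactions [16], and sums of depth-two trees. On binary inputs, each of these is a quadratic polynomial.

Curmei and Hall [9] showed that least-squares regression with bounds on the derivatives is solvable in polynomial time for quadratics and is NP-hard from degree three. Their lower bound requires the output to be a polynomial of the given degree. Mikulincer and Reichman [17] proved size lower bounds for threshold networks with non-negative weights. Cavalar et al. [8] proved, under the randomized exponential time hypothesis, that learning monotone formulas by negation-free circuits takes quasi-polynomial time. Each of these lower bounds fixes the form of the output, so it leaves open that another architecture does better.

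Lange and Vasilyan [15] allow any monotonic output, as we do. They learn arbitrary monotonic classifiers under the uniform distribution in time $2^{\tilde O(\sqrt D/\epsilon)}$. For a different constraint, adversarial robustness, Bubeck et al. [6] gave evidence that a requirement on the output can make an easy learning problem hard. There are known obstacles to proving NP-hardness of learning when the output is entirely unrestricted [2].

### 1.2 Main Contributions

For a quadratic $f$ we compare three constraints, each weaker than the one before. They are listed in Table 1.

Table 1: Learning $I_{f>0}$ from noise-free examples when the output must be monotonic.

| Constraint on the quadratic $f$ | Complexity |
|---|---|
| $f$ is monotonic on $[0,1]^D$ | Linear program (essentially known) |
| $I_{f>0}$ is monotonic on $[0,1]^D$ | Linear program (Theorem 6) |
| $I_{f>0}$ is monotonic on $\{0,1\}^D$ | NP-hard for any form of output (Theorem 9) |

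First, in Section 4 we give a necessary and sufficient condition for the second constraint in any dimension. Recognizing that constraint is coNP-hard. Nevertheless, the condition places all such classifiers inside a slightly larger family that is always monotonic and can be trained by a linear program. The program stays polynomial for multi-cell lattices if each input interacts with a bounded number of others.

Second, in Sections 5 and 6 we show that under the third constraint, even weak learning is impossible in polynomial time unless NP = RP. The learner may output any circuit, with negations, and need not certify that it is monotonic. Hence, within one model class, monotonic functions are easy to learn and monotonic classifiers are not. Degree two is the smallest degree at which this can happen.

Third, in Section 7 we consider all model classes whose monotonicity constraints can be checked efficiently. Allowing polynomial advice, we show that such a class can match the quadratic classifiers of the third kind at polynomial size if and only if coNP ⊆ NP/poly. The equivalence holds for exact representation and also for accuracy $1/2+\epsilon$.

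Overall, under these two complexity assumptions, the first part of the Kraft–Gupta hypothesis holds on binary inputs and the second part fails in the worst case. On the solid cube, all monotonic quadratic classifiers are within reach of convex training.

## 2 Preliminaries

We write $\xi\le\zeta$ if $\xi_d\le\zeta_d$ for all $d$. A function is *monotonic* on a set if it is non-decreasing for this order there. The classifier $I_{f>0}$ outputs 1 where $f>0$ and 0 elsewhere. A multilinear polynomial attains its extremes over a box at corners of the box. It is monotonic on $[0,1]^D$ exactly when it is monotonic on $\{0,1\}^D$ [11]. The corresponding statement for classifiers is false.

An *interpolated pairwise model* is specified by a graph $E$ on the inputs and a division of the range $[0,1]$ of each input $j$ into $r_j$ intervals, called cells. It has the form

$$f(\xi)=\sum_{\{i,j\}\in E}f_{ij}(\xi_i,\xi_j),$$

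where $f_{ij}$ bilinearly interpolates a look-up table on the product grid. The graph and the grid are known to the learner, and the table values are the parameters. The complete graph with all $r_j=1$ gives all multilinear quadratics.

A *monotonic learner* for a class of classifiers receives independent examples from an arbitrary distribution, labeled by a member of the class. With probability at least $1-\delta$, it outputs a monotonic classifier with error at most $\epsilon$. The output need not belong to the class. Inputs and knots are rational, and running times may depend polynomially on their bit length.

We use the following standard bound.

**Lemma 1.** *Suppose a family of classifiers has $W$ real parameters, and the label of each point is determined by the signs of at most $F$ linear forms in these parameters. Then, with probability at least $1-\delta$, every member consistent with*

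$$m=O\big((W\log(WF/\epsilon)+\log(1/\delta))/\epsilon\big)$$

*examples has error at most $\epsilon$.*

*Proof* A list of $n$ linear forms on $\mathbb R^W$ has at most $(2n+1)^W$ sign patterns. The family therefore labels any $2m$ points in at most $(4mF+1)^W$ ways. By [3], the probability that some consistent member has error above $\epsilon$ is at most $2(4mF+1)^W2^{-\epsilon m/2}$. ∎

## 3 Monotonic Functions and Single Lattices

We begin with two easy cases. The first is essentially known; see [9] for quadratics.

**Proposition 2.** *Thresholded interpolated pairwise models that are monotonic functions have a monotonic learner running in time polynomial in $D$, the number of table values, $1/\epsilon$ and $\log(1/\delta)$. The same holds for monotonic quadratics.*

*Proof* Fix an input $d$ and one of its cells. There, $\partial f/\partial\xi_d=\sum_j g_j(\xi_j)$, where each $g_j$ is piecewise linear and its values at the knots are linear in the parameters. This sum is non-negative everywhere exactly when there are numbers $m_j$ with $\sum_jm_j\ge0$ and $m_j\le g_j$ at every knot. These are linear constraints.

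Add $f(x)\ge1$ for each positive example $x$, and $f(y)\le0$ for each negative example $y$. A positive multiple of the target is feasible, and Lemma 1 applies. ∎

The second case is the single lattice studied in [14]. It can be handled with a monotonic envelope, a device used for neural networks by Sivaraman et al. [19].

**Proposition 3.** *Classifiers $I_{f>0}$ that are monotonic on $[0,1]^D$, with $f$ multilinear, have a monotonic learner running in time polynomial in $2^D$, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof* The function $f_-(\xi)=\min_{\zeta\ge\xi}f(\zeta)$ is monotonic. It is the minimum of $f$ over the $2^D$ corners of the box between $\xi$ and $(1,\dots,1)$. Require $f\ge1$ at these corners for each positive example, and $f\le0$ at each negative example. A positive multiple of the target is feasible. For any feasible $f$, the classifier $I_{f_->0}$ is consistent with the examples, and Lemma 1 applies. ∎

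Envelopes also show that there is no gap in degree one, since the envelope of an affine function is affine. They do not give an efficient method for quadratics, which have only $O(D^2)$ parameters and are NP-hard to minimize over a box.

## 4 Monotonic Classifiers on the Solid Cube

In this section, $f$ is an interpolated pairwise model or an arbitrary quadratic polynomial.

A *patch* is a pair $\pi=(d,Q)$. Here $d$ is an input, and $Q=[\underline q,\overline q]$ is a box obtained by restricting $d$ and each of its neighbors in $E$ to one cell. The number of patches is

$$\Lambda=\sum_{d=1}^D r_d\prod_{j:\{d,j\}\in E}r_j .$$

For a quadratic, the patches are the pairs $(d,[0,1]^D)$, so $\Lambda=D$. In either case, $\partial f/\partial\xi_d$ equals an affine function $\ell_\pi$ on $Q$, and the coefficients of $\ell_\pi$ are linear in the parameters of $f$.

### 4.1 A Sign Criterion

A monotonic classifier allows $f$ to decrease, but only within one class. Kraft and Gupta used an intermediate-value argument of this kind for simplex interpolation [14, Theorem 1]. Here it applies because the region of decrease is convex.

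**Lemma 4.** *Let $I_{f>0}$ be monotonic on $[0,1]^D$, let $\pi=(d,Q)$ be a patch, and let $R_\pi=\{\xi\in Q\mid\ell_\pi(\xi)<0\}$. Then $f>0$ throughout $R_\pi$, or $f\le0$ throughout $R_\pi$.*

*Proof* Let $R'=\{\xi\in R_\pi\mid\xi_d>\underline q_d\}$. If $f(\xi)=0$ for some $\xi\in R'$, then slightly lowering $\xi_d$ makes $f$ positive, which contradicts monotonicity. Since $R'$ is convex, $f$ has one strict sign on $R'$.

Now let $\xi\in R_\pi\setminus R'$. Slightly raising $\xi_d$ gives points of $R'$ at which $f$ is smaller than $f(\xi)$. So if $f>0$ on $R'$, then $f(\xi)>0$. If $f<0$ on $R'$, then $f(\xi)\le0$ by continuity. ∎

### 4.2 Guards Are Necessary and Sufficient

Lemma 4 leaves a binary choice for every patch. We replace these choices by continuous parameters. A *splitting* writes, for each patch,

$$\ell_\pi=\ell_\pi^\uparrow+\ell_\pi^\downarrow, \tag{1}$$

where $\ell_\pi^\uparrow$ is affine with non-negative slopes and $\ell_\pi^\downarrow$ is affine with non-positive slopes. We say that

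- $\pi$ *accepts* $\xi$ if $\ell_\pi^\downarrow(\zeta)<0$ for some $\zeta\in Q$ with $\zeta\le\xi$;
- $\pi$ *rejects* $\xi$ if $\ell_\pi^\uparrow(\zeta)<0$ for some $\zeta\in Q$ with $\zeta\ge\xi$.

Both tests are explicit. With coordinatewise minima and maxima, the first says that $\xi\ge\underline q$ and $\ell_\pi^\downarrow(\min(\xi,\overline q))<0$. The second says that $\xi\le\overline q$ and $\ell_\pi^\uparrow(\max(\xi,\underline q))<0$. For a quadratic they reduce to $\ell_\pi^\downarrow(\xi)<0$ and $\ell_\pi^\uparrow(\xi)<0$.

The *guarded classifier* is

$$h(\xi)=\begin{cases}1&\text{if some patch accepts }\xi,\\ 0&\text{if no patch accepts }\xi\text{ and some patch rejects }\xi,\\ I_{f>0}(\xi)&\text{otherwise.}\end{cases}$$

For example, $f=-3+6\xi_1+6\xi_2-8\xi_1\xi_2$ is not a monotonic function. Take $\ell^\uparrow=0$ for both patches. The guards then accept exactly when $\max(\xi_1,\xi_2)>3/4$. Since $f$ is already positive there, $h=I_{f>0}$.

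**Theorem 5.** *Let $f$ be an interpolated pairwise model or a quadratic.*

1. *For every splitting, the guarded classifier is monotonic on $[0,1]^D$.*
2. *The classifier $I_{f>0}$ is monotonic on $[0,1]^D$ if and only if there is a splitting for which $f>0$ at all accepted points and $f\le0$ at all rejected points. For such a splitting, $h=I_{f>0}$.*

*Proof* For the first claim, suppose that $x\le y$, $h(x)=1$ and $h(y)=0$. No patch accepts $y$, so none accepts $x$. It follows that no patch rejects $x$ and that $f(x)>0$. Then no patch rejects $y$ either, and so $f(y)\le0$.

Let $\pi=(d,Q)$ be a patch and let $\zeta\in Q$ satisfy $x\le\zeta\le y$. We have $\ell_\pi^\downarrow(\zeta)\ge0$ because $y$ is not accepted, and $\ell_\pi^\uparrow(\zeta)\ge0$ because $x$ is not rejected. Hence $\ell_\pi(\zeta)\ge0$. The patches of each input cover the cube, so $f$ is monotonic on the box $[x,y]$. This gives $f(y)\ge f(x)>0$, a contradiction.

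For the second claim, a splitting with the stated property has $h=I_{f>0}$, which is monotonic by the first claim. Conversely, let $I_{f>0}$ be monotonic. Fix a patch, write $\ell_\pi(\xi)=b+\sum_ja_j\xi_j$, and apply Lemma 4.

If $f>0$ on $R_\pi$, set

$$\ell_\pi^\uparrow(\xi)=\sum_{j:a_j>0}a_j(\xi_j-\underline q_j),\qquad \ell_\pi^\downarrow=\ell_\pi-\ell_\pi^\uparrow .$$

Then $\ell_\pi^\uparrow\ge0$ on $Q$, so $\pi$ rejects nothing. Suppose $\pi$ accepts $\xi$ because of the point $\zeta$. Lower $\zeta_j$ to $\underline q_j$ for every $j$ with $a_j>0$, and call the result $\zeta'$. Then $\ell_\pi(\zeta')=\ell_\pi^\downarrow(\zeta)<0$, so $f(\zeta')>0$. Since $\zeta'\le\xi$, also $f(\xi)>0$.

If $f\le0$ on $R_\pi$, set

$$\ell_\pi^\downarrow(\xi)=\sum_{j:a_j<0}a_j(\xi_j-\overline q_j),\qquad \ell_\pi^\uparrow=\ell_\pi-\ell_\pi^\downarrow .$$

Now $\pi$ accepts nothing. Suppose it rejects $\xi$ because of $\zeta$. Raise $\zeta_j$ to $\overline q_j$ for every $j$ with $a_j<0$. The result lies in $R_\pi$ and above $\xi$, so $f(\xi)\le0$. ∎

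### 4.3 Training Is a Linear Program

Take as variables the parameters of $f$ and the coefficients of a splitting. Impose (1) and the sign constraints on the slopes. For each positive example $x$, require

$$f(x)\ge1,\qquad \ell_\pi^\uparrow(\max(x,\underline q))\ge0\ \text{ for all patches with }x\le\overline q. \tag{2}$$

For each negative example $y$, require

$$f(y)\le0,\qquad \ell_\pi^\downarrow(\min(y,\overline q))\ge0\ \text{ for all patches with }y\ge\underline q. \tag{3}$$

All of these constraints are linear in the variables.

**Theorem 6.** *Consider the classifiers $I_{f>0}$ that are monotonic on $[0,1]^D$, where $f$ ranges over the quadratics, or over the interpolated pairwise models with a given graph and grid. Solving (1)–(3) and returning the guarded classifier is a monotonic learner for this class. Its running time is polynomial in $D$, $\Lambda$, $1/\epsilon$ and $\log(1/\delta)$. For quadratics, it uses $O(D^2)$ variables and $O((D^2\log(D/\epsilon)+\log(1/\delta))/\epsilon)$ examples.*

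*Proof* Take the target together with the splitting from Theorem 5. No positive example is rejected and no negative example is accepted. After multiplying by a large positive number, this is a feasible solution.

Conversely, in any feasible solution each positive example has $f>0$ and is not rejected, so it gets label 1. Each negative example has $f\le0$ and is not accepted, so it gets label 0. The output is monotonic by Theorem 5. Finally, Lemma 1 applies with $W=O(D\Lambda)$ and $F=2\Lambda+1$. ∎

The program never decides whether $I_{f>0}$ is itself monotonic, and that question is coNP-hard. To see this, take a graph $E$ and an integer $k\ge1$, and let

$$f(\xi,t)=\sum_{\{i,j\}\in E}(\xi_i+\xi_j-2\xi_i\xi_j)-k+\tfrac12-|E|\,t .$$

This function is negative whenever $t=1$. Its classifier is therefore monotonic exactly when $f$ is never positive, that is, when every cut has fewer than $k$ edges.

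## 5 Monotonic Classifiers on Binary Inputs

Lemma 4 relies on $f$ passing continuously through zero. On binary inputs $f$ can jump over zero, and we use this to encode satisfiability.

From a formula we will build a quadratic that separates positive from negative examples. If the formula is unsatisfiable, its classifier is monotonic. If the formula is satisfiable, almost every positive example can be paired with a negative example above it. Both kinds of example can be sampled without knowing a satisfying assignment.

### 5.1 An Integer System with a Gap

We use two published results.

- *Gap satisfiability* [10, Section 2.1]. There are a constant $\gamma>0$ and a polynomial-time reduction from SAT to formulas in which each clause has three distinct variables and each variable occurs in five clauses. Satisfiable formulas stay satisfiable. For unsatisfiable formulas, no assignment satisfies more than a $1-\gamma$ fraction of the new clauses.
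- *Expanders* [12, Sections 2.4 and 8]. For each $\beta>0$ there is a $k$ with the following property. For every perfect square $N$, one can construct in polynomial time a $k$-regular multigraph on $N$ vertices in which any two vertex sets $X,Y$ with no edge between them satisfy $|X||Y|\le\beta N^2$. This follows from the mixing lemma for a power of the Margulis–Gabber–Galil graph.

The next lemma uses integer weights on local assignments, as in affine relaxations of constraint satisfaction [5]. It groups clauses by expander neighborhoods, in the spirit of [1]. We write $\mathbf 1$ for an all-ones vector.

**Lemma 7.** *There are an integer constant $\kappa$ and a polynomial-time algorithm that maps a formula $\varphi$ to an integer $N\ge\max(6,|\varphi|)$, a non-negative integer matrix $A$ with $n\ge N$ columns, and a linear map $\Phi\colon\mathbb Z\times\mathbb Z^J\to\mathbb Z^n$, such that:*

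1. *Every row sum and every column sum of $A$ lies between $1$ and $\kappa$.*
2. *For all $(t,p)$, the vector $c=\Phi(t,p)$ satisfies $Ac=t\mathbf 1$, $\sum_sc_s=tN$ and $\|c\|_\infty\le\kappa\max(|t|,\|p\|_\infty)$.*
3. *If $\varphi$ is satisfiable, then $\Phi(1,p^*)\in\{0,1\}^n$ for some $p^*\in\{0,1\}^J$.*
4. *If $\varphi$ is unsatisfiable, $c\in\mathbb Z^n$, and all entries of $Ac$ lie in $\{0,1\}$, then $\sum_sc_s\notin[N/3,2N/3]$.*

*Proof* Apply the gap reduction. Take disjoint copies of the result so that the number $N$ of clauses is a perfect square with $N\ge\max(6,|\varphi|)$. Identify the clauses with the vertices of an expander with $\beta=\gamma/7$. Let $\mathrm{Sat}(C)$ denote the seven satisfying assignments to the variables of a clause $C$.

*The matrix.* Each vertex $S$ defines a *block* with $k$ *slots*, one for each edge at $S$. A slot *holds* the clause at the other end of its edge, so each clause is held by $k$ slots.

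There is one coordinate $c_{S,\alpha}$ for each block $S$ and each tuple $\alpha$ that gives every slot $o$ of $S$ a satisfying assignment $\alpha_o$ of its clause. These assignments need not agree with each other. Thus $n=7^kN$. For a slot $o$ of $S$ holding $C$, and for $\mathcal E\subseteq\mathrm{Sat}(C)$, put

$$c_o(\mathcal E)=\sum_{\alpha:\,\alpha_o\in\mathcal E}c_{S,\alpha},\qquad t_S=\sum_\alpha c_{S,\alpha}.$$

The rows of $A$ are the following linear forms, where $o=o'$ is allowed. For slots $o,o'$ holding the same clause $C$, and for $a\in\mathrm{Sat}(C)$, take

$$c_o(\{a\})+c_{o'}(\mathrm{Sat}(C)\setminus\{a\}). \tag{4}$$

For a variable $v$, and slots $o,o'$ whose clauses both contain $v$, take

$$c_o(v=1)+c_{o'}(v=0). \tag{5}$$

Each row involves at most two blocks, and each block occurs in a bounded number of rows. No row is zero. For $o=o'$ the form (4) equals $t_S$, so no column is zero. This proves property 1.

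*The gap.* Let $c$ be an integer vector for which all rows take values in $\{0,1\}$. Then each $t_S$ is 0 or 1. Suppose that $\sum_St_S\in[N/3,2N/3]$. For each $b\in\{0,1\}$, at least $N/3$ blocks have $t_S=b$. By expansion, fewer than $\gamma N/2$ clauses are held by none of these blocks. So more than $(1-\gamma)N$ clauses are held both by a slot $o$ in a block with $t_S=1$ and by a slot $o'$ in a block with $t_S=0$.

For such a clause $C$, the form (4) equals $c_o(\{a\})-c_{o'}(\{a\})$. These seven numbers lie in $\{0,1\}$ and sum to 1. Hence there is an $a_C\in\mathrm{Sat}(C)$ such that, for all $\mathcal E$,

$$c_o(\mathcal E)-c_{o'}(\mathcal E)=I_{a_C\in\mathcal E}.$$

Let $\tilde C$ be another such clause, with slots $\tilde o,\tilde o'$. Suppose a shared variable $v$ is 1 in $a_C$ and 0 in $a_{\tilde C}$. Then the value of (5) for $(o,\tilde o)$ exceeds its value for $(o',\tilde o')$ by 2, which is impossible. So the assignments $a_C$ agree on shared variables. Together they satisfy more than $(1-\gamma)N$ clauses, and therefore $\varphi$ is satisfiable. This proves property 4.

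*The map $\Phi$.* We need two linear right inverses.

For a clause $C$, let $M_C\colon\mathbb Z^{\mathrm{Sat}(C)}\to\mathbb Z^4$ return the total weight and the weights of the three events $v=1$. This map is onto. Indeed, the assignment that makes all three literals true still satisfies $C$ after any one variable is flipped. The differences of the corresponding unit vectors change one of the three event weights by $\pm1$ and leave the total unchanged, while a single unit vector has total 1. Fix an integer linear right inverse $M_C^+$ that depends only on the signs of the literals.

For a block $S$, let $M_S$ map its coordinates to the $k$ marginals $c_o$. These always have a common total. Conversely, let $\nu_1,\dots,\nu_k$ be integer vectors with a common total $\tau$, and fix a tuple $\alpha^\circ$. For each $j$, place $\nu_j$ on the tuples that agree with $\alpha^\circ$ outside slot $j$. Add these $k$ vectors and subtract $(k-1)\tau$ at $\alpha^\circ$. The result has marginals $\nu_1,\dots,\nu_k$. This defines a linear right inverse $M_S^+$ on tuples with a common total.

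The parameter vector $p$ consists of an integer $\sigma_v$ for each variable, a vector $\nu'_C\in\mathbb Z^{\mathrm{Sat}(C)}$ for each clause, and a vector $c'_S\in\mathbb Z^{7^k}$ for each block. Write $C(o)$ for the clause held by $o$, and define $c=\Phi(t,p)$ by

$$\nu_C=\nu'_C+M_C^+\big((t,(\sigma_v)_{v\in C})-M_C\nu'_C\big),$$

$$c_S=c'_S+M_S^+\big((\nu_{C(o)})_{o\in S}-M_Sc'_S\big).$$

Then $\nu_C$ has total $t$ and gives weight $\sigma_v$ to the event $v=1$. Also $c_o=\nu_{C(o)}$ for every slot. So every form (4) and (5) equals $t$, and so does every $t_S$. Each coordinate of $c$ depends on boundedly many parameters, with bounded coefficients. This proves property 2.

Finally, let $\sigma$ be a satisfying assignment. Let $\nu'_C$ and $c'_S$ be the indicator vectors of its restrictions, and call the resulting parameter vector $p^*$. For $t=1$ both correction terms vanish, so $\Phi(1,p^*)=c'\in\{0,1\}^n$. This proves property 3. ∎

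### 5.2 From Integers to Packings

We would like to accept when an entry of $Ac$ exceeds 1, reject when an entry is below 0, and otherwise decide by $\sum_sc_s$. A quadratic penalty that vanishes at 0 and 1 has the same sign on both sides, so it cannot treat the two violations differently. We therefore enforce the upper bound by the pigeonhole principle, which needs only pairwise conflicts.

Fix a positive integer $K$ and let $L=\kappa K$. For each row $\rho$ of $A$, take a separate set $V_\rho$ of

$$|V_\rho|=1+L\sum_sA_{\rho s}$$

points. A *token of type $s$* is a pair $(s,U)$, where $s$ is a column of $A$ and $U$ is a set containing exactly $A_{\rho s}$ points of each $V_\rho$. There is one binary input for each token. By property 1,

$$n\le D\le n(\kappa L+1)^\kappa .$$

We identify $z\in\{0,1\}^D$ with a set of tokens. We call $z$ a *packing* if the point sets of its tokens are pairwise disjoint. Let $P(z)$ be the number of pairs of tokens in $z$ that share a point. Define

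$$c_s(z)=\#\{\text{tokens of type }s\text{ in }z\}-L,\qquad T(z)=\sum_sc_s(z),$$

$$H_\rho(z)=1-(Ac(z))_\rho,\qquad G(z)=\sum_\rho\frac{H_\rho(z)\,(H_\rho(z)-1)}2 .$$

The function $T$ is affine, and $P$ and $G$ are quadratic. Both $P$ and $G$ take non-negative integer values. Moreover, $G(z)=0$ exactly when all entries of $Ac(z)$ lie in $\{0,1\}$. If $z$ is a packing, then $H_\rho(z)$ is the number of points of $V_\rho$ that it leaves uncovered.

Let $B=1+N+2D+2nL$, so that $|N-2T|<B$ on $\{0,1\}^D$. Let $\overline G=\sum_\rho(|V_\rho|+\kappa D)^2$, which is an upper bound on $G$. Our quadratic is

$$f=B(\overline G+1)\,P-B\,G+N-2T. \tag{6}$$

By the choice of the weights,

$$f(z)>0\quad\Leftrightarrow\quad P(z)>0\ \text{ or }\ \big(G(z)=0\text{ and }T(z)<N/2\big). \tag{7}$$

Next we define the examples. For $t\in\{0,1\}$, draw $p$ uniformly from $\{1,\dots,K\}^J$. Then draw $z$ uniformly from the packings with $c(z)=\Phi(t,p)$. Call the resulting distribution $\mu_+$ if $t=0$, and $\mu_-$ if $t=1$.

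Such packings exist. By property 2, the required numbers of tokens are non-negative, and the tokens need $|V_\rho|-1+t$ points of $V_\rho$ in total. To sample one, shuffle each $V_\rho$ and deal its points to the tokens, as in the configuration model [4].

The group $\Gamma=\prod_\rho\mathrm{Sym}(V_\rho)$ acts transitively on the packings with given counts: match the tokens of two such packings by type, and then match their points within each $V_\rho$. Hence the dealt packing is uniform.

### 5.3 The Reduction

**Theorem 8.** *Given a formula $\varphi$ and a rational $\eta\in(0,1)$, one can construct in time polynomial in the input length and $1/\eta$ a quadratic $f$ on $D\ge|\varphi|$ binary inputs, and samplers for two distributions $\mu_+,\mu_-$, such that:*

1. *$f>0$ on the support of $\mu_+$, and $f<0$ on the support of $\mu_-$.*
2. *If $\varphi$ is unsatisfiable, then $I_{f>0}$ is monotonic on $\{0,1\}^D$.*
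3. *If $\varphi$ is satisfiable, then every monotonic $h\colon\{0,1\}^D\to[0,1]$ satisfies $\mathbb E_{\mu_+}h\le\mathbb E_{\mu_-}h+\eta$.*

*Proof* Use the construction above with $K=\lceil J/\eta\rceil$. A packing with $c(z)=\Phi(t,p)$ has $P=G=0$ and $T=tN$. So $f=N$ on the support of $\mu_+$, and $f=-N$ on the support of $\mu_-$. This is the first claim.

For the second claim, let $f(z)>0$ and let $z'$ be $z$ with one more token. If $z'$ is not a packing, then $f(z')>0$ by (7). Otherwise both $z$ and $z'$ are packings, and (7) gives $G(z)=0$ and $T(z)<N/2$. By Lemma 7, in fact $T(z)<N/3$. Since $N\ge6$, we get $T(z')=T(z)+1<N/2$. Counting uncovered points gives

$$0\le H_\rho(z')\le H_\rho(z)\le1$$

for every $\rho$. Hence $G(z')=0$, and $f(z')>0$.

For the third claim, let $c^*=\Phi(1,p^*)\in\{0,1\}^n$, so that $Ac^*=\mathbf 1$. Draw $p$, and then $x$, as in the definition of $\mu_+$. The packing $x$ leaves exactly one point of each $V_\rho$ uncovered. For each $s$ with $c_s^*=1$, add the token of type $s$ made of the uncovered points of the rows with $A_{\rho s}=1$. Since $Ac^*=\mathbf 1$, these are valid tokens and they use each uncovered point once. The result is a packing $\hat x\ge x$ with

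$$c(\hat x)=\Phi(0,p)+c^*=\Phi(1,p+p^*).$$

The map $x\mapsto\hat x$ commutes with $\Gamma$. So, given $p$, the law of $\hat x$ is invariant under $\Gamma$. It is therefore uniform on the packings with these counts.

Let $p'$ be $p+p^*$ with every entry $K+1$ replaced by 1. Then $p'$ is uniform on $\{1,\dots,K\}^J$. If no entry was replaced, set $y=\hat x$. Otherwise, draw $y$ uniformly from the packings with $c(y)=\Phi(1,p')$. Then $y$ has law $\mu_-$, and $x\le y$ with probability at least $1-J/K\ge1-\eta$. The claim follows. ∎

The samplers are exact if they can draw uniform random integers. With fair coins their error can be made exponentially small, and the slack in the estimates below absorbs it.

## 6 How Hard Is It to Learn a Monotonic Classifier?

A learner promises nothing on data that no monotonic classifier fits, so we cannot simply run it on the examples of Theorem 8. Instead we combine two formulas and use the learner to choose between them. Such a choice suffices to solve SAT, by an argument of Selman [18].

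**Theorem 9.** *Fix $\epsilon\in(0,1/2)$. Suppose a randomized algorithm runs in time polynomial in $D$ and has the following guarantee. Given examples from any distribution on $\{0,1\}^D$, labeled by any quadratic classifier that is monotonic on $\{0,1\}^D$, it outputs with probability at least $2/3$ a Boolean circuit that computes a monotonic classifier with accuracy at least $1/2+\epsilon$. Then NP = RP.*

*Proof* We may assume that $\epsilon$ is rational. Given formulas $\varphi_0$ and $\varphi_1$, apply Theorem 8 to each with $\eta=\epsilon/2$, on disjoint sets of inputs. This gives quadratics $f_0,f_1$ and distributions $\mu^0_\pm,\mu^1_\pm$. Run the learner on examples that are, with equal probability, drawn from $\mu^0_+\times\mu^1_+$ and labeled 1, or drawn from $\mu^0_-\times\mu^1_-$ and labeled 0. Let $h$ be its output. For $a,b\in\{+,-\}$, let $m_{ab}$ be the mean of $h$ under $\mu^0_a\times\mu^1_b$.

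Suppose that $\varphi_0$ is satisfiable and $\varphi_1$ is not. Then the labels are those of the monotonic quadratic classifier $I_{f_1>0}$. So with probability at least $2/3$, $h$ is monotonic and $m_{++}-m_{--}\ge2\epsilon$. Averaging $h$ over the second set of inputs leaves a monotonic function of the first set. The third claim of Theorem 8 then gives

$$m_{-+}\ge m_{++}-\eta,\qquad m_{+-}\le m_{--}+\eta .$$

Hence $m_{-+}-m_{+-}\ge\epsilon$. If instead $\varphi_1$ is satisfiable and $\varphi_0$ is not, the same argument gives $m_{-+}-m_{+-}\le-\epsilon$.

We estimate this difference to within $\epsilon/2$, with probability at least $0.9$, by sampling. If exactly one formula is satisfiable, the sign of the estimate identifies it with probability at least $0.6$. A majority vote over repeated runs makes the failure probability exponentially small. In all cases we stop the learner at its time bound, and we choose arbitrarily if it returns no circuit.

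Now let $\varphi$ be a formula. Set its first variable to 0 and to 1, use the procedure to choose one of the two restrictions, and continue with the next variable. If the current formula is satisfiable, then either both restrictions are satisfiable, or the procedure picks the satisfiable one with high probability. So for satisfiable $\varphi$ we reach a satisfying assignment with probability at least $1/2$. We accept only after checking the assignment. Thus SAT is in RP. ∎

Both ingredients of the problem are needed. If the output need not be monotonic, a linear program learns every quadratic classifier. If the target is a thresholded monotonic quadratic function, Proposition 2 learns it with a monotonic output.

Theorem 9 also applies to piecewise constant pairwise models on $[0,1]^D$. Substituting $z_d=I_{\xi_d\ge1/2}$ in (6) gives a sum of depth-two trees, whose classifier is monotonic on the whole cube when $\varphi$ is unsatisfiable.

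## 7 Can More Flexible Monotonic Functions Close the Gap?

Theorem 9 concerns the cost of finding a model. We now ask whether a small model with a monotonicity guarantee exists at all, given unlimited training time.

A *certified class* consists of two polynomial-time algorithms, which may use polynomial-length advice. The first, given $D$ in unary and a bit string $\theta$, decides whether $\theta$ is *admissible*. The second computes a label $h_\theta(z)$ for $z\in\{0,1\}^D$. The only requirement is that $h_\theta$ be monotonic whenever $\theta$ is admissible.

The string $\theta$ may contain an architecture, weights, a threshold and a proof of monotonicity. The definition therefore covers thresholded deep lattice networks, networks with non-negative weights, Lipschitz-constrained networks and sum-of-squares certificates. It does so whenever their parameters have finite precision, and their constraints and predictions can be computed in polynomial time.

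**Theorem 10.** *Fix $\epsilon\in(0,1/2)$. The following are equivalent.*

1. *coNP ⊆ NP/poly.*
2. *Some certified class expresses every quadratic classifier that is monotonic on $\{0,1\}^D$, exactly on that set, by an admissible $\theta$ of length polynomial in $D$.*
3. *There are a certified class and a polynomial $s$ with the following property for all large $D$. For every quadratic classifier that is monotonic on $\{0,1\}^D$, and every distribution on that set, some admissible $\theta$ of length at most $s(D)$ has accuracy at least $1/2+\epsilon$.*

*Proof* Assume the first statement. The coefficients of a quadratic classifier on $\{0,1\}^D$ can be taken to solve the system $f\ge1$ on its positive points and $f\le0$ on its negative points. This system has $O(D^2)$ unknowns and entries in $\{0,1\}$. By Cramer's rule, it has a rational solution of polynomial bit length. Monotonicity of $I_{f>0}$ on $\{0,1\}^D$ is a coNP property of these coefficients. By assumption it has short witnesses that can be checked with polynomial advice. Let $\theta$ consist of the coefficients and such a witness. This proves the second statement, which implies the third.

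Assume the third statement, where we may take $\epsilon$ rational. Given a sufficiently long formula $\varphi$ of $m$ bits, apply Theorem 8 with $\eta=\epsilon$. Consider the equal mixture of $\mu_+$ labeled 1 and $\mu_-$ labeled 0.

If $\varphi$ is unsatisfiable, some admissible $\theta$ of length at most $s(D)$ has accuracy at least $1/2+\epsilon$. If $\varphi$ is satisfiable, every admissible $\theta$ has accuracy

$$\tfrac12\big(\mathbb E_{\mu_+}h_\theta+1-\mathbb E_{\mu_-}h_\theta\big)\le\tfrac12+\tfrac\epsilon2 .$$

There are at most $2^{\mathrm{poly}(m)}$ pairs $(\varphi,\theta)$ to consider. By Hoeffding's inequality and a union bound, there is one list of polynomially many random seeds for the sampler on which every such pair has empirical accuracy within $\epsilon/5$ of its true accuracy. Give this list as advice, together with the advice of the certified class.

A nondeterministic algorithm now guesses $\theta$ of length at most $s(D)$. It accepts if $\theta$ is admissible and its empirical accuracy exceeds $1/2+3\epsilon/4$. It accepts exactly the unsatisfiable formulas, so coNP ⊆ NP/poly. ∎

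The inclusion coNP ⊆ NP/poly would collapse the polynomial hierarchy to its third level [20]. If the hierarchy does not collapse, then every certified class with a polynomial size limit fails for infinitely many $D$. On some distribution its best accuracy is below $1/2+\epsilon$, while a monotonic quadratic classifier makes no errors. Because Theorem 10 is an equivalence, its complexity assumption cannot be weakened.

## 8 Conclusions

We compared monotonic functions with monotonic classifiers for pairwise models. For quadratics whose classifier is monotonic on the solid cube, the region where each partial derivative is negative is convex and lies within one class. Linear guards can then replace the non-convex constraint, and training on noise-free data is a linear program.

On binary inputs, the same polynomials behave differently. Monotonic functions remain easy to learn. Monotonic classifiers cannot be learned in polynomial time with any monotonic output unless NP = RP. They also cannot be matched at polynomial size by any certified class unless coNP ⊆ NP/poly. Thus the two-input result of Kraft and Gupta [14], that a more flexible monotonic function recovers the missing classifiers, has no efficient counterpart for quadratic classifiers on many binary inputs under that assumption.

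These lower bounds are worst-case statements about constructed distributions, and they do not say how large the gap is on typical data. We have not settled the case of noisy labels, or of product distributions. We also leave open the case of interpolated models in which an input interacts with many multi-cell inputs, where the program of Theorem 6 is correct but exponentially large.
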